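# Existence of mixed Nash equilibria on unbounded integer programming games is highly undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer programming game with nonempty bounded strategy sets and continuous payoffs always has a mixed Nash equilibrium. We study the existence problem when boundedness or continuity is removed. For purely integer games with unbounded variables, we prove that it is $\Sigma^1_1$-complete. It therefore lies outside the arithmetical hierarchy, although it has been placed at the second level of the polynomial hierarchy. The result holds already for two players who each name one integer and play matching pennies on the signs, with the outcome reversed along a fixed number of rational half-lines. The same completeness holds for win–lose games on the unit square with a polygonal winning region, and for zero-sum games whose payoff is a bounded rational function and in which only one variable is unbounded. For polygonal games on the square, having a value is $\Pi^0_1$-complete.

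**Keywords—** Integer programming games; Nash equilibria; Discontinuous games; Undecidability.

## 1 Introduction

Before an equilibrium of a game can be computed or interpreted, one needs to know that it exists. Fixed point theorems provide this guarantee when strategy sets are compact and payoffs are continuous. Many models violate one of these assumptions, and a large literature looks for conditions to replace them.

We ask how far this search can go for *integer programming games* (IPGs). Carvalho, Lodi and Pedroso [4] raised the problem of deciding whether an IPG has a *Nash equilibrium* (NE) and classified it as $\Sigma_2^p$-complete. Their upper bound presupposes that equilibria have short descriptions, and it fails for the class as defined. We make three contributions.

1. For purely integer IPGs, and for IPGs with bounded payoffs, existence of a NE is $\Sigma^1_1$-complete. Hardness needs only two players, one integer variable each, and win–lose payoffs determined by linear inequalities.
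2. The same complexity arises from discontinuity alone, for polygonal games on the unit square. It also arises from a single unbounded real variable, for zero-sum games with a rational payoff function.
3. In these classes, no condition expressible in first-order arithmetic characterizes the games that have a NE. For polygonal games, the questions about pure, approximate and finitely supported equilibria are much easier.

Section 1.1 gives the definitions and Section 1.2 gives examples. Section 2 discusses earlier work. Section 3 proves the completeness theorems and derives their consequences for existence conditions. Section 4 lists open questions.

### 1.1 Definitions and notation

In an IPG, each player $p\in\{1,\dots,m\}$ chooses a point of
$$X^p=\{x^p: A^px^p\le b^p,\ x^p_i\in\mathbb Z\text{ for } i=1,\dots,B_p\},$$
where the data are rational. Her payoff $\Pi^p$ is continuous on $\prod_pX^p$ and is given by a program that evaluates it at rational points in polynomial time. The game is *purely integer* if all its variables are integer. In [4], integer variables are non-negative. Writing an integer as a difference of two such variables only duplicates strategies, so the two conventions give the same existence problem.

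A mixed strategy is a Borel probability measure. A profile $\sigma$ of mixed strategies is a NE if the following expectations exist and satisfy
$$\Pi^p(\sigma)\ge\Pi^p(x^p,\sigma^{-p})\qquad\text{for all }p\text{ and all }x^p\in X^p.\tag{1}$$

Consider a two-player zero-sum game with a bounded Borel payoff $\Pi=\Pi^1=-\Pi^2$. We write $x,y$ for pure strategies and $\sigma,\tau$ for mixed ones. The strategy $\sigma$ *guarantees* $v$ if $\Pi(\sigma,y)\ge v$ for all $y$. The *lower value* is $\sup_\sigma\inf_y\Pi(\sigma,y)$, and the *upper value* is $\inf_\tau\sup_x\Pi(x,\tau)$. The game *has a value* if these coincide, that is, if it has $\varepsilon$-equilibria for every $\varepsilon>0$.

A pair $(\sigma,\tau)$ is a NE exactly when $\Pi(\sigma,y)\ge\Pi(x,\tau)$ for all $x,y$. We will use the following consequence.

> **(Z)** Suppose that the lower value is $v$ and that some $\tau$ satisfies $\Pi(x,\tau)\le v$ for all $x$. Then a NE exists if and only if some $\sigma$ guarantees $v$. In that case $(\sigma,\tau)$ is a NE.

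A *polygonal game* is a zero-sum game given by a Boolean combination $W$ of inequalities $ax+by\le c$ with integer coefficients. Player 1 wins, with $\Pi=1$, if $(x,y)\in W$. Otherwise $\Pi=0$. The game is *on $\mathbb Z$* or *on $[0,1]$* according to the set from which both players choose.

A polygonal game on $\mathbb Z$ is a purely integer IPG. Its payoff even extends to a continuous piecewise linear function. Indeed, at integer points the indicator of $ax+by\le c$ equals $\min\{1,\max\{0,c+1-ax-by\}\}$, and Boolean operations are expressed by $\min$, $\max$ and subtraction from 1.

A predicate is *arithmetical* if it is obtained from a computable predicate by finitely many quantifiers over $\mathbb N=\{0,1,\dots\}$. The prefixes $\exists$, $\forall$ and $\exists\forall$ define the classes $\Sigma^0_1$, $\Pi^0_1$ and $\Sigma^0_2$. A set is in $\Sigma^1_1$ if it has the form
$$\{u:\exists\varphi\in\mathbb N^{\mathbb N}\ R(u,\varphi)\}$$
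with $R$ arithmetical. Completeness refers to computable many-one reductions. A $\Sigma^1_1$-complete set is called *highly undecidable*. Every $\Sigma^1_1$ set, including the set of true sentences of arithmetic, reduces to it, and its complement is not in $\Sigma^1_1$; see [15, Chapter 16].

### 1.2 Examples

**Largest number game.** Each player names an integer, and player 1 wins if $x>y$. Any mixed strategy can be beaten with probability close to 1. The lower and upper values are thus 0 and 1, and there is no NE. This example goes back to Wald [21].

**Half-line games.** Start from matching pennies on the signs: player 1 wins if the two integers are both negative or both non-negative. Now fix finitely many half-lines in the plane, each with an integer end point and an integer direction. Reverse the outcome whenever $(x,y)$ lies in their union. The result is a polygonal game on $\mathbb Z$, which we call a *half-line game*.

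In these games we write an integer as a pair $(\theta,\ell)\in\{+,-\}\times\mathbb N$. The pair $(+,\ell)$ stands for $\ell$, and $(-,\ell)$ stands for $-1-\ell$.

## 2 Literature review

Glicksberg [8] proved that games with compact strategy sets and continuous payoffs have a NE. Wald's example shows that compactness cannot simply be dropped. Sion and Wolfe [17] showed the same for continuity, using a game on the unit square whose payoff is constant on a few polygons and segments. Dasgupta and Maskin [7] and Reny [14] gave influential sufficient conditions for discontinuous games. Another approach restores existence through finitely additive strategies [2, 10]. Our strategies are countably additive, as in [4].

Köppe, Ryan and Queyranne [11] introduced IPGs and studied pure equilibria for bounded strategy sets and piecewise linear payoffs. Carvalho, Lodi and Pedroso [4] allowed unbounded sets and general payoffs. Their Theorem 2 states that existence of a NE is $\Sigma_2^p$-complete, and the statement is repeated in [3, 5]. Our results concern its membership part. They do not contradict $\Sigma_2^p$-hardness, or a $\Sigma_2^p$ bound for the subclass with linear payoffs. The same paper derives existence for bounded IPGs from [8], and finite supports for separable IPGs from Stein, Ozdaglar and Parrilo [18].

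Undecidability itself is not new in game theory. Prasad [13] obtained undecidability results for equilibrium existence in infinite games by Diophantine methods. Ummels and Wojtczak [20] simulated counter machines to show that existence of an equilibrium with prescribed payoffs is undecidable in stochastic games. We know of no earlier $\Sigma^1_1$-hardness result for the classes considered here, and of no undecidability result for polygonal games. With two players and polynomial payoffs, existence stays within $\Sigma^0_2$ (Proposition 1).

Our reduction borrows several standard ideas. Recurrence of nondeterministic machines is a source of high undecidability developed by Harel [9]. Coding counters by prime powers is due to Minsky [12], and Conway [6] used it with affine maps on residue classes. Turning a flow into a random run is the occupation measure argument for Markov decision processes [1]. Letting an opponent challenge a linear constraint is the classical link between linear programming and games.

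The additional step is to express "infinitely often" by one linear equation between total masses. The signs in matching pennies enforce this equation, and the half-lines enforce all the other constraints.

## 3 Existence of Nash equilibria

A few half-lines suffice to make existence depend on the behavior of a strategy at infinity.

**Example 1 (Infinite support, or no equilibrium).** For each sign $\theta$ and each $\ell\ge0$, reverse the outcome when player 2 names $(\theta,\ell+1)$ and player 1 names $(\theta,\ell)$, $(-\theta,\ell+1)$ or $(-\theta,\ell+2)$.

Player 2 holds the payoff to $1/2$ by mixing equally between $(+,0)$ and $(-,0)$. Player 1 guarantees almost $1/2$ by spreading her probability thinly. To guarantee exactly $1/2$, she must give each sign probability $1/2$ and satisfy
$$\sigma(\theta,\ell)\le\sigma(-\theta,\ell+1)+\sigma(-\theta,\ell+2).$$
The strategy $\sigma(\theta,\ell)=\frac16(\frac23)^\ell$ does so, and no finitely supported strategy does.

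Now replace her last two reversed choices by $(-\theta,2\ell+1)$ and $(-\theta,2\ell+2)$. The constraints then say that the masses of successive levels of a binary tree never decrease. No probability distribution has this property, so the modified game has no NE.

Section 3.1 shows that constraints of this kind express every $\Sigma^1_1$ statement. Section 3.2 examines which existence conditions remain possible.

### 3.1 Complexity of the existence of NE

**Theorem 1.** *There is a constant $\kappa$ such that deciding whether a half-line game with at most $\kappa$ half-lines has a NE is $\Sigma^1_1$-complete. Existence of a NE is also $\Sigma^1_1$-complete for polygonal games on $\mathbb Z$, for purely integer IPGs, and for IPGs with bounded payoffs.*

We first prove the upper bound. The reduction then passes through weighted counter machines and linear equations between measures.

**Lemma 1.** *For IPGs that are purely integer or have bounded payoffs, existence of a NE is expressed by a $\Sigma^1_1$ predicate.*

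*Proof.* In a purely integer game, a mixed profile is a sequence of real numbers, so it can be coded by an element of $\mathbb N^{\mathbb N}$. Non-negativity, normalization, absolute convergence of the expectations and the inequalities (1) are all arithmetical in this code.

Suppose instead that the payoffs are bounded. The set $X^p$ is closed, and its rational points are dense. Its probability measures are therefore exactly the limits of sequences $(\sigma^p_k)$ of finitely supported rational distributions whose consecutive Prokhorov distances are at most $2^{-k}$.

Payoffs are bounded and continuous, so each expectation in (1) is the limit of the corresponding expectations under $\sigma_k$. By dominated convergence, $\Pi^p(\cdot,\sigma^{-p})$ is continuous, so rational deviations suffice. Hence (1) is arithmetical in the sequences. □

A *counter machine* has finitely many states, $d$ counters and finitely many transitions, some of which are *marked*. A *configuration* is a state together with a vector in $\mathbb N^d$. A transition $e$ has a source $q$, a target $q'$, vectors $\alpha_e,\beta_e\in\mathbb N^d$, and a set $Z_e$ of counters tested for zero. For every $c\in\mathbb N^d$ that vanishes on $Z_e$, the *step* $(e,c)$ leads from $(q,c+\alpha_e)$ to $(q',c+\beta_e)$.

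Several steps may leave one configuration. A *run* is a finite or infinite sequence of consecutive steps from a given initial configuration $(q_0,c_0)$. It is *recurrent* if it contains infinitely many marked steps.

For a suitable fixed machine $\mathcal M$, the following problem is $\Sigma^1_1$-complete; compare [9].

> **Recurrence Problem – REC**
>
> INSTANCE A non-negative integer $u$.
>
> QUESTION Does $\mathcal M$ have a recurrent run from $(q_0,(u,0,\dots,0))$?

To obtain $\mathcal M$, write a $\Sigma^1_1$-complete set in Kleene's normal form [15],
$$\{u:\exists\varphi\ \forall n\ R(u,(\varphi(0),\dots,\varphi(n-1)))\},$$
where $R$ is computable. Counter machines can evaluate any computable predicate [12]. The machine $\mathcal M$ stores $u$ and a finite sequence, initially empty. In each round it evaluates $R$ and gets stuck if $R$ fails. Otherwise it takes one marked step, guesses a number by repeated increments, and appends that number to the sequence.

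A *weighted machine* is a counter machine with an initial configuration, weights $w_e\in\{\frac12,2\}$ on its transitions, and a *clock*. The clock is a counter that starts at zero and increases by one at every step. In a run, the *load* of a step is the product of the weights of the preceding steps. The *yield* of the run is the sum of the loads of its marked steps.

We call a weighted machine *admissible* if the loads of every run sum to at most 8 and the supremum of the yields of its runs is 2.

**Lemma 2.** *From an instance $u$ of REC one can compute an admissible weighted machine that has a run of yield 2 if and only if the answer is YES. Only its initial configuration depends on $u$.*

*Proof.* Add a new initial state with two options. The first starts $\mathcal M$. The second increments a counter any number of times by unmarked steps, and then moves to a state that only decrements it by marked steps. This creates no new recurrent run. It ensures that there are runs with arbitrarily many marked steps.

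Add a clock and a counter $g$, both initially zero. Give every existing transition weight $\frac12$ and make it increment $g$. For each marked transition $e$ with target $q'$, remove the mark and redirect $e$ to a new state $q_e$. This state has two transitions:

- an unmarked loop of weight 2 that decrements $g$;
- a marked transition of weight $\frac12$ that tests $g=0$ and leads to $q'$.

By induction, a step has load $2^{-k-g}$, where $k$ is the number of earlier marked steps and $g$ is the counter value before the step. A run with $N$ marked steps therefore has yield $2-2^{1-N}$, and a recurrent run has yield 2.

Consider the steps that have exactly $k$ earlier marked steps. Along them, $g$ first rises from zero and then possibly falls. The rising steps have total load at most $2\cdot2^{-k}$. The falling steps have total load at most $2^{-k}$. The closing marked step, if there is one, has load $2^{-k}$. Summing over $k$ gives the bound 8. □

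From now on, the unknowns are finite non-negative Borel measures on $[1,\infty)$. We write $\|z\|$ for the mass of $z$. For an integer $a\ge1$, let $D_az$ be the image of $z$ under $t\mapsto at$.

A *signed system* has unknowns $z_s^+,z_s^-$ for $s=0,\dots,K-1$, and constraints
$$z_0^+\big((1,\infty)\big)=0,\tag{2a}$$
$$\sum_{(s,a)\in T_j^+}D_az_s^+=\sum_{(s,a)\in T_j^-}D_az_s^-\qquad j=1,\dots,J.\tag{2b}$$
Each index $s$ occurs at most once in each set $T_j^\theta$. The *imbalance* of $z$ is $\sum_s\|z_s^+\|-\sum_s\|z_s^-\|$.

**Lemma 3.** *From an admissible weighted machine one can compute a signed system with the following properties.*

1. *Every run gives a solution carried by the integers, with total mass at least 1 and imbalance equal to the yield minus 2. A finite run gives a finitely supported solution.*
2. *If there is a nonzero solution of imbalance zero, then some run has yield 2.*
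3. *The number $K$ is a prime that divides none of the factors $a$. The number of terms does not depend on the initial counter values.*

*Proof.* Let $\pi_1,\dots,\pi_d$ be the first $d$ primes, and put $\langle c\rangle=\prod_i\pi_i^{c_i}$. Take an unknown $r$, required to be carried by $\{1\}$, and unknowns $f_e,h_e$ for each transition $e$. For all states $q$ and transitions $e$, impose
$$\sum_{e\text{ leaving }q}D_{\langle\alpha_e\rangle}f_e\ \le\ \mathbf 1_{q=q_0}D_{\langle c_0\rangle}r+\sum_{e\text{ entering }q}w_eD_{\langle\beta_e\rangle}f_e,\tag{3a}$$
$$f_e\le h_e,\qquad h_e\le 8r+2\sum_{i\notin Z_e}D_{\pi_i}h_e.\tag{3b}$$
Constraints (3a) propagate loads. Constraints (3b) enforce the zero tests and keep the counters non-negative.

*(From a run to a solution).* Let $r$ be the unit mass at 1. Let $f(e,c)$ be the load of step $(e,c)$ if the run takes it, and zero otherwise. Because of the clock, no step is taken twice. Put
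$$h(e,c)=\sum_{c'\ge c}2^{-\|c'-c\|_1}f(e,c').$$
Let $f_e$ and $h_e$ have atoms $f(e,c)$ and $h(e,c)$ at $\langle c\rangle$. These measures are finite, since $\|f_e\|\le8$ and $\|h_e\|\le2^d\|f_e\|$. They have finite support if the run is finite.

Constraints (3a) follow from the definition of load, and clearly $f_e\le h_e$. At $c=0$ we have $h(e,0)\le8$. If $c\ne0$ and $h(e,c)>0$, then $c$ vanishes on $Z_e$, so $c_i\ge1$ for some $i\notin Z_e$. Decreasing $c_i$ by one leaves at least half of $h(e,c)$. This proves (3b). By construction, $\sum_{e\text{ marked}}\|f_e\|$ is the yield.

*(From a solution to a run).* Let $S_e=\{\langle c\rangle:c\in\mathbb N^d\text{ vanishes on }Z_e\}$ and $U_k=[1,2^k)\setminus S_e$. Then $U_0=\emptyset$ and $r(U_k)=0$. For $i\notin Z_e$ and $t\ge1$, the relation $\pi_it\in U_{k+1}$ implies $t\in U_k$. Thus (3b) gives
$$h_e(U_{k+1})\le2d\,h_e(U_k).$$
It follows that $h_e$ and $f_e$ are carried by $S_e$. If $r=0$, the same induction with $[1,2^k)$ in place of $U_k$ shows that all unknowns vanish.

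A nonzero solution can therefore be scaled so that $\|r\|=1$. It assigns a number $f(e,c)=f_e(\{\langle c\rangle\})$ to each step. For a configuration $\gamma$, define
$$I(\gamma)=\mathbf 1_{\gamma=(q_0,c_0)}+\sum_{(e,c)\text{ entering }\gamma}w_ef(e,c).$$
By (3a) and unique factorization, the numbers $f(e,c)$ of the steps leaving $\gamma$ sum to at most $I(\gamma)$.

Construct a random run as follows. At $\gamma$, take each outgoing step $(e,c)$ with probability $f(e,c)/I(\gamma)$, and stop with the remaining probability. Only configurations with $I(\gamma)>0$ are reached.

Let $Y_\gamma$ be the product of the weights on arrival at $\gamma$, or zero if $\gamma$ is not reached. We claim that $\mathbb E Y_\gamma=I(\gamma)$. This is immediate when the clock is zero. If it holds at $\gamma$, then each step $(e,c)$ leaving $\gamma$ has expected load $f(e,c)$, where an untaken step counts as zero. Multiplying by $w_e$ and summing over incoming steps proves the claim for the next clock value.

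The expected yield is therefore $\sum_{e\text{ marked}}\|f_e\|$. No run has yield above 2. Hence, if
$$\sum_{e\text{ marked}}\|f_e\|-2\|r\|=0,\tag{4}$$
then the random run has yield 2 almost surely.

*(Conversion to a signed system).* Multiply (3a) by 2, so that all coefficients are integers. Add a slack measure to each inequality. Expand each coefficient into repeated terms, and replace the unknown in each term by a fresh copy, tied to the original by an equation. Add further copies of $r$ until there are $K-1$ unknowns, for a prime $K>\pi_d$. Call them $z_0=r,z_1,\dots,z_{K-2}$.

Replace each $z_s$ by two unknowns tied by $z_s^+=z_s^-$. In all previous equations, use the plus versions on the left and the minus versions on the right. Finally, choose a copy $\tilde r$ of $r$ and add
$$z_{K-1}^+=\sum_{e\text{ marked}}f_e^-,\qquad r^++\tilde r^+=z_{K-1}^-.$$

Every new unknown is determined linearly by $r$, the $f_e$ and the $h_e$. Nonzero solutions of the two systems thus correspond, and integer or finite supports are preserved. The pairs with $s<K-1$ cancel in the imbalance, which therefore equals the left side of (4). All three properties follow. □

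*Proof of Theorem 1.* Membership follows from Lemma 1. For hardness, take an admissible weighted machine and its signed system. Choose $P>J+1$ with $P\equiv1\pmod K$, and define the following game.

- Player 1's integer $(\theta,\ell)$ is read as $(\theta,s,t)$, where $\ell=K(t-1)+s$, $0\le s<K$ and $t\ge1$.
- Player 2's integer $(\theta',\ell')$ is read as $(\theta',j,n)$, where $\ell'=P(n-1)+j$, $0\le j<P$ and $n\ge1$.
- Player 1 wins when $\theta=\theta'$, except that the outcome is reversed if $(\theta,s,t)\in F_{j,n}$, where
$$F_{j,n}=\begin{cases}\{(+,0,t):1<t=n\}&j=0,\\ \{(\theta,s,t):at=n\text{ for some }a\text{ with }(s,a)\in T_j^\theta\}&1\le j\le J,\\ \emptyset&j>J.\end{cases}\tag{5}$$

This is a half-line game. A term $(s,a)$ of equation $j$ causes reversals at the pairs
$$(\ell,\ell')=\big(K(t-1)+s,\ P(at-1)+j\big),\qquad t=1,2,\dots$$
Since $\gcd(K,Pa)=1$, these are exactly the integer points of a half-line with direction $(K,Pa)$. Each term thus gives two half-lines in the $(x,y)$ plane, one for each $\theta'$. The case $j=0$ is the same, with $a=1$ and $t\ge2$.

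A mixed strategy $\sigma$ of player 1 is a family $(z_s^\theta)$ of measures on the positive integers with total mass 1. Let $F^\theta_{j,n}$ be the part of $F_{j,n}$ with sign $\theta$. Then
$$\Pi\big(\sigma,(\theta',j,n)\big)=\sum_s\|z_s^{\theta'}\|-\sigma(F_{j,n}^{\theta'})+\sigma(F_{j,n}^{-\theta'}).\tag{6}$$
The payoffs for the two values of $\theta'$ sum to 1. So $\sigma$ guarantees $1/2$ if and only if every payoff (6) equals $1/2$.

For $j>J$, this says that the imbalance is zero. Given that, the remaining conditions are $\sigma(F^+_{j,n})=\sigma(F^-_{j,n})$. These are (2a) and (2b), written atom by atom. Consequently,
$$\sigma\text{ guarantees }\tfrac12\iff\sigma\text{ solves (2a)–(2b) with imbalance zero}.\tag{7}$$

Let $\tau$ mix equally between $(+,J+1,1)$ and $(-,J+1,1)$. It gives payoff $1/2$ against every $x$. On the other hand, for each $\delta>0$ there is a run of yield at least $2-\delta$. Normalize the solution that it gives in Lemma 3. By (6), the resulting strategy guarantees $(1-\delta)/2$. The game therefore has value $1/2$, and (Z) applies.

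We claim that the game has a NE if and only if some run has yield 2.

*(Proof of if).* Such a run gives a solution of imbalance zero. After normalization, this solution guarantees $1/2$ by (7), so it forms a NE with $\tau$. If the run is finite, the NE has finite support.

*(Proof of only if).* By (Z), some strategy guarantees $1/2$. By (7), it is a nonzero solution of imbalance zero. Lemma 3 gives a run of yield 2.

Together with Lemma 2, this reduces REC to existence of a NE. The number of half-lines does not depend on $u$. Half-line games belong to each of the other classes in the statement, so hardness holds for those classes too. □

Lemma 3 allows arbitrary Borel measures, so it also applies to real variables. We next keep the strategy sets compact and give up continuity.

**Theorem 2.** *Deciding whether a polygonal game on $[0,1]$ has a NE is $\Sigma^1_1$-complete.*

*Proof.* We begin with membership. From $W$ we can compute an integer $k$ such that every horizontal or vertical section of $W$ is a disjoint union of at most $k$ intervals, where points count as intervals. Define $\rho(\sigma,\sigma')=\sup_I|\sigma(I)-\sigma'(I)|$, with $I$ ranging over intervals. Then
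$$|\Pi(\sigma,y)-\Pi(\sigma',y)|\le k\,\rho(\sigma,\sigma'),\tag{8}$$
and the same holds for player 2.

Call a distribution *$N$-uniform* if it is uniform on a list of $N$ points, with repetitions allowed. Every distribution is within $\rho$-distance $1/N$ of an $N$-uniform one. To see this, take its quantiles of orders $(2i-1)/(2N)$ for $i=1,\dots,N$.

It follows that a NE exists if and only if there are sequences of $N$-uniform distributions $\sigma_N,\tau_N$ such that, for all $N,N',x,y$,
$$\rho(\sigma_N,\sigma_{N'}),\ \rho(\tau_N,\tau_{N'})\le\frac1N+\frac1{N'},\qquad \Pi(\sigma_N,y)\ge\Pi(x,\tau_N)-\frac{2k}N.$$
A NE gives such sequences by the approximation above. Conversely, their distribution functions converge uniformly, and (8) shows that the limits form a NE.

For fixed $N,N'$, these conditions are first-order statements about finitely many real points. Quantifier elimination [19] makes them arithmetical in codes of those points, uniformly in $N,N'$. This proves membership.

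For hardness, use the game of Theorem 1 with real $t,n\ge1$. In (5), replace $1<t=n$ by $1<t\le n$, and replace $at=n$ by $at\le n$. Encode the two choices as
$$x=\theta\,(s+1/t),\qquad y=\theta'\,(j+1/n).$$
These are bijections onto $[-K,K]\setminus\{0\}$ and $[-P,P]\setminus\{0\}$. Let $x=0$ duplicate $x=K$, and let $y=0$ duplicate $y=P$. The condition $at\le n$ becomes
$$a(|y|-j)\le|x|-s,$$
which is linear once the signs, $s$ and $j$ are fixed. After rescaling, we have a polygonal game on $[0,1]$.

Formula (6) still holds. For $j=0$, the conditions $\sigma(F^+_{j,n})=\sigma(F^-_{j,n})$ again give (2a). For $1\le j\le J$, they say that the two sides of (2b) agree on every interval $[1,n]$, which is equivalent to (2b). Thus (7) holds, and the rest of the proof of Theorem 1 applies unchanged. □

Smooth payoffs do not remove the difficulty. The next theorem departs from the existence result for bounded IPGs [4, Theorem 3] by one missing upper bound on one variable.

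**Theorem 3.** *Existence of a NE is $\Sigma^1_1$-complete for two-player zero-sum IPGs that have no integer variables, have exactly one unbounded variable, and whose payoff is a bounded rational function with no pole on the strategy sets.*

*Proof.* Membership follows from Lemma 1. For hardness, take the signed system given by Lemmas 2 and 3, and define the following game.

- Player 1 chooses a probability vector $(\lambda_s^\theta)$ and a real number $t\ge1$.
- Player 2 chooses $\mu_0,\dots,\mu_{J+1}\in[-1,1]$ and a real number $n\in[1,2]$.
- The payoff is $\Pi=\sum_{j=0}^{J+1}\mu_jG_j$, where
$$G_0=\lambda_0^+\Big(1-\frac1t\Big),\qquad G_{J+1}=\sum_s(\lambda_s^+-\lambda_s^-),$$
$$G_j=\sum_{(s,a)\in T_j^+}\frac{\lambda_s^+}{n+at}-\sum_{(s,a)\in T_j^-}\frac{\lambda_s^-}{n+at}\qquad(1\le j\le J).$$

A mixed strategy $\sigma$ defines measures $z_s^\theta(U)=\mathbb E_\sigma[\lambda_s^\theta\mathbf 1_{t\in U}]$ of total mass 1. Every family of total mass 1 arises in this way, by taking $\lambda$ to be a unit vector. The strategy guarantees 0 if and only if $\mathbb E_\sigma G_j=0$ for all $j$ and $n$. For $j=0$ this is (2a), and for $j=J+1$ it says that the imbalance is zero.

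For $1\le j\le J$, let $\nu_j$ be the difference of the two sides of (2b). The condition is
$$\int\frac{d\nu_j(t)}{n+t}=0\qquad\text{for all }n\in[1,2].$$
Repeated differentiation at $n=1$ gives $\int(1+t)^{-i}\,d\nu_j=0$ for all $i\ge1$. By the Stone–Weierstrass theorem, these powers span a dense subspace of the continuous functions on $[1,\infty)$ that vanish at infinity. The condition is therefore equivalent to $\nu_j=0$.

So $\sigma$ guarantees 0 exactly when it defines a solution of imbalance zero. Player 2 secures payoff 0 with $\mu=0$. A run of yield at least $2-\delta$ lets player 1 guarantee $-\delta$, so the value is 0. By (Z) and Lemma 3, a NE exists if and only if some run has yield 2. □

### 3.2 Conditions for the existence of NE

The completeness theorems limit every attempt to characterize the games that have an equilibrium.

**Corollary 1.** *In each of the classes of Theorems 1–3, the following hold.*

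1. *Every arithmetical condition on the data that is sufficient for existence of a NE fails for some game that has a NE.*
2. *From any sentence of first-order arithmetic one can compute a game that has a NE if and only if the sentence is true.*

*Moreover, some half-line game has a NE but has no NE whose probabilities are computable, or even hyperarithmetical.*

*Proof.* A $\Sigma^1_1$-complete set is not arithmetical, and arithmetical truth reduces to it. This gives the first two statements.

For the last one, we use a theorem of Kleene [16, Chapter III]: if $R(u,\varphi)$ is arithmetical, then the set of $u$ for which $R(u,\varphi)$ holds for some hyperarithmetical $\varphi$ has its complement in $\Sigma^1_1$. Suppose that every half-line game with a NE had a hyperarithmetical one. Applied to the predicate of Lemma 1, Kleene's theorem would put nonexistence in $\Sigma^1_1$. This contradicts Theorem 1. □

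The complexity falls sharply if the solution concept is either restricted or relaxed.

**Theorem 4.** *For polygonal games on $\mathbb Z$, and for polygonal games on $[0,1]$, the following hold.*

1. *Existence of a pure NE is decidable.*
2. *Existence of a finitely supported NE is $\Sigma^0_1$-complete.*
3. *The lower and upper values can be computed to any given precision, so having a value is in $\Pi^0_1$. For games on $[0,1]$, having a value is $\Pi^0_1$-complete.*

*Proof.* The first-order theory of $(\mathbb R,+,<,1)$ with a predicate for the integers is decidable [22]. For fixed $N$, it expresses the existence of a NE with supports of size at most $N$. Indeed, after a case distinction on which support points win, each payoff against a pure strategy is a sum of probability variables. This proves the first statement and membership in the second.

For hardness in the second statement, take a deterministic counter machine with no marked transitions and a halting state. Apply the construction of Lemma 2. At the halting state, add a loop of weight 2 that decrements $g$. Add also an exit of weight 2 that tests $g=0$, followed by one final transition. Of these three transitions, mark only the last.

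The final step has load 2, and the loads on this branch sum to at most 6. The weighted machine is thus admissible. It has a run of yield 2 exactly when the original machine halts, and that run is finite. The games of Theorems 1 and 2 then have a finitely supported NE if the machine halts, and no NE otherwise.

For the third statement, let $v_N$ be the largest payoff guaranteed by an $N$-uniform strategy. It belongs to $\{0,1/N,\dots,1\}$ and is computable by [22]. The quantile approximation and (8) are valid on both $\mathbb Z$ and $[0,1]$. They place the lower value in $[v_N,v_N+k/N]$. The upper value is treated symmetrically. A difference between the two values is thus detected at some finite precision.

It remains to prove hardness on $[0,1]$. Deciding whether a deterministic counter machine has an infinite run is $\Pi^0_1$-complete [12]. Add a clock, give all transitions weight $\frac12$, and require equality in (3a). The proof of Lemma 3 shows that this system has a solution with $r\neq0$ exactly when there is an infinite run: with equality in (3a), the random run never stops.

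Convert the system as in Lemma 3, but omit the last pair of unknowns, so that all solutions have imbalance zero. In the solution obtained from an infinite run, $\|r\|=1$ and the total mass is at most a computable integer $C$. Add $C$ further pairs of copies of $r$. Let $H$ be the finite set of strategies $(\theta,s,1)$ for which $s$ indexes one of these added pairs.

Build the game of Theorem 2, with one additional index $j$ for player 2. At this index, whatever the signs, player 1 wins exactly when $t>n$ or her strategy lies in $H$. The game is still polygonal.

Its upper value is $1/2$. The strategy $\tau$ used before gives the upper bound. For the lower bound, fix any mixed strategy of player 2, and choose $t$ that exceeds $n$ with probability close to 1. Mixing equally between $(+,0,t)$ and $(-,0,t)$ earns at least $1/2$ whenever $n<t$.

We claim that the lower value is $1/2$ if and only if there is an infinite run.

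*(Proof of if).* The normalized solution gives $H$ probability at least $1/2$. Together with (7), this shows that it guarantees $1/2$.

*(Proof of only if).* Let $\sigma_N$ guarantee $\frac12-\frac1N$. Letting $n\to\infty$ at the additional index gives $\sigma_N(H)\ge\frac12-\frac1N$. At the other indices, (6) gives
$$|\sigma_N(F^+_{j,n})-\sigma_N(F^-_{j,n})|\le2/N.$$
Hence (2a) and (2b) hold at each atom with error at most $4/N$.

Pass to a subsequence along which the atoms at all rational $t$ converge. The limits define finite measures carried by the rationals. Each equation between atoms has finitely many terms, so these measures solve the system exactly. Since $H$ is finite, they give it mass at least $1/2$. Thus $r\neq0$, and there is an infinite run. □

Finally, the piecewise linear and rational payoffs of Theorems 1 and 3 cannot be replaced by polynomials. The reason is the finite support argument for separable games [4, 18], which does not need compactness.

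**Proposition 1.** *For two-player IPGs whose payoffs are polynomials with rational coefficients, existence of a NE is in $\Sigma^0_2$. It is decidable if there are no integer variables.*

*Proof.* Let $\sigma$ be a NE, and let $N$ bound the number of monomials in each payoff. The functions $\Pi^1(x,\cdot)$, for $x\in X^1$, are $\sigma^2$-integrable and span a space of dimension at most $N$. The measure $\sigma^2$ is carried by the best responses to $\sigma^1$.

The mean of an integrable random vector lies in the convex hull of any set that carries it. By Carathéodory's theorem, we can therefore replace $\sigma^2$ by a distribution on at most $N+1$ best responses without changing $\Pi^1(\cdot,\sigma^2)$. Doing the same for $\sigma^1$ gives a NE with supports of size at most $N+1$.

Without integer variables, existence of such a NE is a first-order sentence over the real field, and so it is decidable [19].

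In general, fix an integer bound on the coordinates of the support points. The candidate supports and probabilities then form a compact semialgebraic set. Each choice of a deviating player and of the integer part of her deviation imposes a closed semialgebraic condition on this set. By compactness, all these conditions can be met if and only if every finite subfamily can be met, and the latter is decidable for each subfamily. Quantifying existentially over the bound and universally over the subfamily gives a $\Sigma^0_2$ predicate. □

## 4 Conclusions and further directions

Existence of a mixed NE is $\Sigma^1_1$-complete for purely integer IPGs and for IPGs with bounded payoffs. The hardness is present in zero-sum games whose value is known and in which one player has an explicit optimal strategy. The only question in these games is whether the other player can attain the value. For polygonal games, our results are as follows.

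| Does the game have | On $\mathbb Z$ | On $[0,1]$ |
|---|---|---|
| a pure NE? | decidable | decidable |
| a value? | in $\Pi^0_1$ | $\Pi^0_1$-complete |
| a finitely supported NE? | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |
| a NE? | $\Sigma^1_1$-complete | $\Sigma^1_1$-complete |

Two points are left open. We have not determined whether having a value is decidable for polygonal games on $\mathbb Z$. Also, Lemma 1 does not cover IPGs that have both continuous variables and unbounded payoffs, where the integrability of every deviation needs separate treatment.

Decidable characterizations of existence will require more structure than piecewise linearity or smoothness. Natural candidates are payoffs that are concave in each player's own variables, and half-line games in which all slopes are $\pm1$. It would also be interesting to find the smallest number of half-lines for which Theorem 1 holds.
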